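# Resampling from the past of a V-uniformly ergodic chain: a short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Atchadé stated two bounds for a $V$-uniformly ergodic sampler that periodically resamples from its own path and has bounded $V$-moments. One concerns the marginal laws. The other concerns the mean square error when every step resamples and then applies the original kernel. We derive each from a single scalar recursion, without martingales, spectral theory or random trees. The mean square bound is proved as stated. The marginal bound is false in its stated generality, as we show by an example. We prove it with an omitted constant restored, and with the original exponent when the two kernels of the algorithm commute. We also characterize the cases in which the original bound is true.

**AMS subject classifications:** Primary 60J22, 65C40; secondary 60F25.

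**Keywords and phrases:** Adaptive MCMC, Resampling, Self-interacting Markov chains, Pólya urns.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) sampler can be made to reuse its output by jumping back, at regular intervals, to a uniformly chosen point of its path. The main theorem of Atchadé [1, Theorem 2.1] gives polynomial convergence bounds for this algorithm when the underlying kernel $P$ is $V$-uniformly ergodic. Its proof introduces a sequence of time-dependent kernels and estimates their products over all time intervals. It then uses these products to decompose the empirical mean into a martingale array.

In this paper we replace these constructions with one observation. If $P^jf$ decays like $s^j$, the functions $f_j=s^{-j}P^jf$ form a bounded family and satisfy $Pf_j=sf_{j+1}$. After a supremum over $j$, we may therefore compute as if $f$ were an eigenfunction. The mean square bound follows by expanding one square. The same supremum, taken on the side of measures, gives the marginal bound by the triangle inequality. The saving is largest for the mean square bound.

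The ingredients have precedents. The supremum is the classical construction of a norm adapted to an operator ([8]). The eigenfunction computation is that of Schütz and Trimper [9] for the elephant random walk, and the averaging identity for the marginals is essentially in [1]. The closest argument we know is that of Del Moral and Miclo [4], which we cite from memory: a second moment recursion for self-interacting chains, with bounded test functions and a one-step contraction hypothesis. Neri and Pinto [7] also expand the square, for finite urns that contract in a quadratic seminorm. The rescaled family makes this direct computation work with unbounded functions and no one-step contraction.

Related bounds without one-step contraction are known for urns with infinitely many colours, by longer arguments. The proof in [3] treats uniformly ergodic kernels on countable spaces. It reaches the same scalar recursions as ours through a coupling with a random recursive tree and covariance estimates. The proof in [6] uses martingales, operator theory and moments of order greater than two.

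Section 2 describes the algorithm and states the theorem. Section 3 explains why the marginal bound of [1] needs a correction. The proof of the theorem is in Section 5 and uses no outside result. Section 6 proves a complement on which the theorem does not depend.

## 2. Resampling from the past

### 2.1. The algorithm

Let $P$ and $T$ be transition kernels on $(\mathcal X,\mathcal B)$ with a common invariant distribution $\pi$. Fix integers $B\ge0$ and $m\ge1$, and put $\tau_k=B+km$.

**Algorithm 2.1.** *Start from a random point $X_0$. For $n\ge1$, given $\mathcal F_{n-1}=\sigma(X_0,\dots,X_{n-1})$:*

(i) *if $n\in\{\tau_1,\tau_2,\dots\}$, draw $X_n$ from $\frac1{n-B}\sum_{k=B}^{n-1}T(X_k,\cdot)$;*

(ii) *otherwise, draw $X_n$ from $P(X_{n-1},\cdot)$.*

We write $\mathcal L^{(n)}$ for the law of $X_n$, and set

$$\bar T=T-\pi,\qquad M=\frac1m\sum_{i=0}^{m-1}P^iT .$$

### 2.2. A toy example

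Let $\pi$ be uniform on $\{-1,1\}$ and let $P=T=sI+(1-s)\pi$, where $0<s<1$. Take $B=0$, $m=1$ and $X_0=1$. Then $S_n=X_0+\dots+X_{n-1}$ is the elephant random walk. Since $\mathbb E[X_n|\mathcal F_{n-1}]=sS_n/n$,

$$\mathbb E[S_{n+1}]=\Big(1+\frac sn\Big)\mathbb E[S_n],\qquad \mathbb E[S_{n+1}^2]=\Big(1+\frac{2s}n\Big)\mathbb E[S_n^2]+1 .$$

As computed in [9], it follows that $\mathbb E[X_n]$ has order $n^{s-1}$, and that $\mathbb E[S_n^2]$ has order $n$, $n\log n$ or $n^{2s}$ according as $s<1/2$, $s=1/2$ or $s>1/2$. Our proof shows that these two recursions persist, as inequalities, in the general setting.

### 2.3. Theoretical discussion

For a measurable $V:\mathcal X\to[1,\infty)$, put $|f|_V=\sup_x|f(x)|/V(x)$, and let $L_V^\infty$ be the space of measurable $f$ with $|f|_V<\infty$. For a signed measure $\nu$ and a signed kernel $Q$, put

$$\|\nu\|_V=\sup_{|f|_V\le1}|\nu(f)|,\qquad \|Q\|_V=\sup_{|f|_V\le1}|Qf|_V .$$

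Thus $\|\nu Q\|_V\le\|\nu\|_V\|Q\|_V$. We work under the assumption of [1].

**Assumption (A):** *The function $V$ satisfies*

$$K:=\sup_n\mathbb E[V(X_n)]<\infty,\tag{1}$$

*and for each $\alpha\in(0,1]$ there are $C_\alpha\in[1,\infty)$ and $r_\alpha\in(0,1)$ with*

$$\|P^n-\pi\|_{V^\alpha}\le C_\alpha r_\alpha^n,\qquad n\ge1.\tag{2}$$

Implicit in (2) is that $\pi(V)<\infty$, so $P$ is bounded on $L^\infty_V$. With $r=r_1$, define

$$\rho_A=\frac{\|\bar T\|_V}{m}\Big(1+\sum_{i=1}^{m-1}r^i\Big),\qquad \rho_*=\frac{\|\bar T\|_V}{m}\Big(1+C_1\sum_{i=1}^{m-1}r^i\Big).$$

The first of these is the exponent that appears in [1].

**Theorem 2.1.** *Assume (A).*

*1. Suppose that $\|\bar T\|_V<\infty$. Let $\rho\ge0$ be such that, for some $D<\infty$,*

$$\|M^j-\pi\|_V\le D\rho^j,\qquad j\ge1.\tag{3}$$

*Then there is $C<\infty$ such that*

$$\|\mathcal L^{(n)}-\pi\|_V\le\frac{C}{n^{1-\rho}},\qquad n\ge1.\tag{4}$$

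*One can always take $\rho=\rho_*$. One can take $\rho=\rho_A$ if $m=1$, if $C_1=1$, or if $PT=TP$, and in particular if $T=I$ or $T=P$.*

*2. Suppose that $B=0$, $m=1$ and $T=P$, and put $s=r_{1/2}$. If $s\ne1/2$, there is $C<\infty$ such that, for all $f$ with $\pi(f)=0$ and $f^2\in L_V^\infty$,*

$$\mathbb E\Big[\Big(\frac1n\sum_{k=1}^nf(X_k)\Big)^2\Big]\le\frac{C\,|f|_{V^{1/2}}^2}{n^{\min(1,\,2(1-s))}},\qquad n\ge1.\tag{5}$$

*If $s=1/2$, the same holds with an extra factor $\log(n+1)$.*

*Proof.* See Section 5. □

**Remark 2.1.** Part 2 of [1, Theorem 2.1] asserts (5) with some unspecified number in $(0,1)$ in place of $s$. This follows in all cases, because (2) remains true when $r_{1/2}$ is increased.

**Remark 2.2.** The example of Section 2.2 satisfies (A) with $V=1$, $C_\alpha=1$ and $r_\alpha=\rho_A=s$. It attains the orders in both parts of the theorem, including the logarithm.

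## 3. The exponent in the marginal bound

Part 1 of [1, Theorem 2.1] asserts (4) with $\rho=\rho_A$, assuming only (A) and $\|\bar T\|_V\le1$. The argument there derives (4) from (3), and claims in its Lemma 5.1 that $M^j$ converges at rate $\rho_A$. That claim omits the constant $C_1$. By Theorem 2.1 the omission is harmless for $T=I$ and $T=P$, the two choices proposed in [1]. For general $T$ it matters: $\rho_*$ may exceed $1$, and convergence in $V$-norm can fail.

### 3.1. A counterexample

Let $\mathcal X=\{o,x_0,y_0,x_1,y_1,\dots\}$ and $\pi=\delta_o$. Both kernels are deterministic. The kernel $P$ sends $x_j$ to $y_j$ and every other state to $o$. The kernel $T$ sends $y_j$ to $x_{j+1}$ and every other state to $o$. Take

$$V(o)=1,\quad V(x_j)=2^j,\quad V(y_j)=2^{j+2},\qquad B=0,\quad m=2,\quad X_0=x_0 .$$

We have $\|P-\pi\|_{V^\alpha}\le5$ and $P^2=\pi$, so (2) holds. Also

$$\|\bar T\|_V=\sup_{j\ge0}\frac{2^{j+1}+1}{2^{j+2}}=\frac34,$$

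so $\rho_A<3/4$ for every choice of $r$.

At even times the process lies in $E=\{o,x_0,x_1,\dots\}$. Let $h(x_j)=2^j$, and let $h=0$ elsewhere. On $E$ we have $Mh=(Th+PTh)/2=h$. Hence, by induction,

$$\mathbb E[h(X_{2k})]=\frac1k\sum_{l=0}^{k-1}\mathbb E[Mh(X_{2l})]=1,\qquad k\ge1.$$

On $E$ we also have $V\le1+h$ and $PV\le1+4h$, so (1) holds with $K\le5$. All the hypotheses of [1] are thus satisfied. But $|h|_V=1$ and $\pi(h)=0$, so $\|\mathcal L^{(2k)}-\pi\|_V\ge1$ for every $k$. Therefore (4) fails for every $\rho<1$.

### 3.2. Discussion of the exponent

Condition (3) is sufficient for (4). A weaker, averaged form of it is both necessary and sufficient.

**Proposition 3.1.** *Assume (A) and $\|\bar T\|_V<\infty$, and let $\rho>0$. Then (4) holds for some $C<\infty$ if and only if*

$$\|(\mathcal L^{(B)}-\pi)e^{tM}\|_V=O(e^{\rho t})\quad\text{as }t\to\infty.\tag{6}$$

*Proof.* See Section 6. □

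Taking $\rho=\rho_A$ identifies every instance in which the marginal bound of [1] is true. (If $\rho_A=0$, then $T=\pi$ commutes with $P$ and Theorem 2.1 applies.)

## 4. Conclusion

Under (A), both estimates of Theorem 2.1 reduce to the recursions of a two-state example. Geometric ergodicity enters these recursions only by keeping a family of rescaled iterates bounded. The marginal rate is governed by the kernel $M$, and it can be worse than $\rho_A$ predicts when $P$ and $T$ do not commute.

## 5. Proof of Theorem 2.1

Both parts use the following consequence of $1+x\le e^x$. For $a\ge0$ and $1\le k\le n$,

$$\prod_{i=k}^{n-1}\Big(1+\frac ai\Big)\le\exp\Big(a\sum_{i=k}^{n-1}\frac1i\Big)\le e^a\Big(\frac nk\Big)^a.\tag{7}$$

*Proof of Theorem 2.1, part 1.* Put $\nu_k=\mathcal L^{(\tau_k)}-\pi$. Step (ii) of the algorithm gives $\mathcal L^{(\tau_k+i)}-\pi=\nu_kP^i$ for $0\le i<m$. Step (i) then gives

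$$k\nu_k=(\nu_0+\dots+\nu_{k-1})M,\qquad k\ge1.\tag{8}$$

Since $P$ is bounded on $L^\infty_V$, and (1) covers the finitely many $n<\tau_1$, it suffices to show that $\|\nu_k\|_V=O(k^{\rho-1})$. If $\rho=0$, then $M=\pi$ and $\nu_k=0$ for $k\ge1$. Otherwise set

$$a_k=\sup_{j\ge0}\rho^{-j}\|\nu_kM^j\|_V,\qquad w_k=a_0+\dots+a_{k-1}.$$

As $\nu_0M^j=\nu_0(M^j-\pi)$, conditions (1) and (3) give $a_0<\infty$. Multiply (8) by $\rho^{-j}M^j$, take norms, and take the supremum over $j$. This gives $ka_k\le\rho w_k$, hence $w_{k+1}\le(1+\rho/k)w_k$. By (7),

$$\|\nu_k\|_V\le a_k\le\frac{\rho w_k}k\le\rho e^\rho a_0\,k^{\rho-1},$$

which proves (4).

It remains to check the stated values of $\rho$. Invariance of $\pi$ gives

$$M^j-\pi=\Big(\frac1m\sum_{i=0}^{m-1}P^i\bar T\Big)^j,\qquad P^i\bar T=(P^i-\pi)\bar T .$$

By (2), condition (3) therefore holds with $D=1$ and $\rho=\rho_*$. This equals $\rho_A$ if $m=1$ or $C_1=1$. If $PT=TP$, the $j$-th power above is the average of $P^{i_1+\dots+i_j}\bar T^j$ over $0\le i_1,\dots,i_j<m$. Each such term has norm at most $C_1r^{i_1+\dots+i_j}\|\bar T\|_V^j$, and these bounds average to $C_1\rho_A^j$. □

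*Proof of Theorem 2.1, part 2.* Put $f_j=s^{-j}P^jf$ for $j\ge0$, so that $Pf_j=sf_{j+1}$. By (2) we have $|f_j|\le C_{1/2}|f|_{V^{1/2}}V^{1/2}$. Hence, by (1),

$$\mathbb E[f_j(X_n)^2]\le b:=KC_{1/2}^2|f|_{V^{1/2}}^2\qquad\text{for all }j,n\ge0 .$$

Define

$$S_n(g)=\sum_{k=0}^{n-1}g(X_k),\qquad u_n=\sup_{j\ge0}\mathbb E[S_n(f_j)^2].$$

The algorithm gives $\mathbb E[f_j(X_n)|\mathcal F_{n-1}]=\frac1nS_n(Pf_j)=\frac snS_n(f_{j+1})$. Expanding the square,

$$\mathbb E[S_{n+1}(f_j)^2]=\mathbb E[S_n(f_j)^2]+\frac{2s}n\,\mathbb E[S_n(f_j)S_n(f_{j+1})]+\mathbb E[f_j(X_n)^2].$$

The middle expectation is at most $u_n$ by the Cauchy–Schwarz inequality. Thus

$$u_{n+1}\le\Big(1+\frac{2s}n\Big)u_n+b,\qquad u_1\le b .$$

Iterating and using (7),

$$u_n\le b\sum_{k=1}^n\prod_{i=k}^{n-1}\Big(1+\frac{2s}i\Big)\le e^2b\,n^{2s}\sum_{k=1}^nk^{-2s}.$$

Up to a constant depending only on $s$, this is at most $bn$, $bn\log(n+1)$ or $bn^{2s}$, according as $s<1/2$, $s=1/2$ or $s>1/2$. Finally, $\sum_{k=1}^nf(X_k)=S_{n+1}(f_0)-f_0(X_0)$ has second moment at most $2u_{n+1}+2b$. Dividing by $n^2$ completes the proof. □

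## 6. Proof of Proposition 3.1

We use two standard ideas from urn theory: comparing a product of operators with an exponential (see [5, 6]), and passing to continuous time ([2]). Keep the notation $\nu_k$, and note that $M$ is bounded on $L^\infty_V$. As in Section 5, the bound (4) is equivalent to $\|\nu_k\|_V=O(k^{\rho-1})$. By (8) we have $(k+1)\nu_{k+1}=\nu_k(M+kI)$ for $k\ge0$. Hence $\nu_k=\nu_0p_k(M)$, where $p_0=1$ and

$$p_k(\lambda)=\frac{\lambda(\lambda+1)\cdots(\lambda+k-1)}{k!}=\frac\lambda k\prod_{i=1}^{k-1}\Big(1+\frac\lambda i\Big),\qquad k\ge1 .$$

Suppose that (6) holds. With $t_k=\sum_{i=1}^{k-1}1/i\le1+\log k$,

$$k\nu_k=\nu_0e^{t_kM}\,M\prod_{i=1}^{k-1}\Big[\Big(I+\frac Mi\Big)e^{-M/i}\Big].$$

Each bracket is $I+O(i^{-2})$ in operator norm, so the product is bounded uniformly in $k$. Therefore $k\|\nu_k\|_V=O(e^{\rho t_k})=O(k^\rho)$.

Conversely, suppose that (4) holds. Since $p_k(\rho)\sim k^{\rho-1}/\Gamma(\rho)$, there is $C'<\infty$ with $\|\nu_k\|_V\le C'p_k(\rho)$ for all $k\ge0$. For $t\ge0$, the binomial series gives

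$$e^{t\lambda}=\sum_{k\ge0}(1-e^{-t})^kp_k(\lambda).$$

The polynomials $p_k$ have nonnegative coefficients and the series converges at $\lambda=\|M\|_V$, so we may substitute $M$ for $\lambda$. We obtain

$$\|\nu_0e^{tM}\|_V\le\sum_{k\ge0}(1-e^{-t})^k\|\nu_k\|_V\le C'e^{\rho t},$$

which is (6). □
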